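# Short proofs for submodular ranking on a budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular functions are a standard model for the utility of a set of items, and in many applications a single ranking of the items must serve several such functions. In *max-submodular ranking* (MSR), every function reads the ranking until its own budget runs out, and the sum of the resulting values is to be maximized. The main theorem of Zhang, Tatti and Gionis states that, under knapsack budgets, the better of a greedy ranking and a ranking found by dynamic programming is a $(3+1/(1-\varepsilon))$-approximation. In this paper, we prove that theorem, for the same algorithms and with the same constant, from two short inequalities and a telescoping sum. We then show that the guarantee needs no dynamic program. A single greedy algorithm with backtracking is a 4-approximation and runs in $O(n^2m)$ time for $n$ items and $m$ functions. Its analysis involves no rounding and no distinction between small and large items.

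## 1 Introduction

Many selection tasks in machine learning have diminishing returns and are therefore modeled by submodular functions. When the selected items are displayed as a list, their order matters too. The results of a web search, for instance, are read by users with different interests and different amounts of time, and each user benefits only from the part of the list that they reach.

Zhang et al. (2022) formalize this setting as *max-submodular ranking* (MSR). Their main result, Theorem 8 in the arXiv numbering, concerns items with arbitrary costs. It gives an approximation factor of $3+1/(1-\varepsilon)$ for the better of two rankings: a greedy one, which accounts for small items, and one from a dynamic program, which accounts for large items.

Their proof has several layers. The greedy ranking is analyzed through a matrix of weights indexed by pairs of greedy and optimal positions. For large items an auxiliary optimization problem is introduced. One then shows that this problem has a sorted optimal solution, that the dynamic program solves it exactly for integer values, and that rounding gives an approximation scheme.

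We replace these layers by one argument. Think of cost as time, so that every item occupies a time slot in the optimal ranking. From the run of an algorithm we read off a bounded function of time. We show that the value missed on an item is at most the increase of this function over the slot of the item. The slots are consecutive, so the increases telescope.

We make two contributions.

- We give a short proof of the theorem of Zhang et al., for their algorithms (Theorem 1). It uses no auxiliary problem, no reordering of a solution, and no optimality property of the dynamic program.
- We obtain the factor 4, without $\varepsilon$, from one strongly polynomial algorithm that treats all items alike (Theorem 2). It adapts a primal–dual method of Chekuri and Quanrud (2023).

The two proofs are self-contained and independent of each other. A reader who wants only the approximation guarantee for MSR can go from Section 3 directly to Section 4.2.

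Section 2 reviews earlier work and Section 3 fixes notation. The two theorems are proved in Sections 4.1 and 4.2, and Section 5 concludes.

## 2 Related work

**Submodular maximization.** For a single non-decreasing submodular function, the factor $e/(e-1)$ is attainable under a cardinality constraint (Nemhauser et al., 1978) and under a knapsack constraint (Sviridenko, 2004). It cannot be improved with polynomially many evaluations (Nemhauser and Wolsey, 1978). Viewing the greedy value as a piecewise-linear function of the cost spent is a familiar device in this area (Yaroslavtsev et al., 2020; Kulik et al., 2021), and we use it in Section 4.1.

**Ranking on a budget.** With unit costs, greedy is a 2-approximation for MSR (Zhang et al., 2022; Kleinberg et al., 2022), and Asadpour et al. (2020) reach $e/(e-1)$ through matroid-constrained maximization. Zhang et al. (2023) study streaming versions, also with unit costs. With arbitrary costs and modular functions, MSR is a generalized incremental knapsack problem, for which Faenza et al. (2020) obtain the factor $2+\varepsilon$ by separating heavy and light items. For arbitrary costs and submodular functions, the original proof of Zhang et al. (2022) is the only one we know. The algorithms of Section 4.1 are theirs. So is the idea of comparing the optimum at time $t$ with greedy at time $t/2$.

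**Interval scheduling.** Bar-Noy et al. (2001) and Berman and DasGupta (2000) schedule weighted jobs by scanning intervals in order of their end points and keeping a stack of candidates. For choosing disjoint intervals under a submodular objective, Feldman (2013) gives a randomized $(4+o(1))$-approximation. Chekuri and Quanrud (2023), building on Levin and Wajc (2021), give a deterministic stack algorithm with factor 4. Kawase et al. (2018) reduce submodular maximization with a random knapsack capacity to this interval problem, in pseudo-polynomial time. Their problem is the case of MSR in which all functions are multiples of one function.

Section 4.2 takes the same view of a ranking as a schedule, and its acceptance test and accounting are those of Chekuri and Quanrud. Their algorithm scans an explicit list of intervals, whereas an item in MSR can have exponentially many starting times. What we add is a formulation for MSR in which each item is accepted at most once, so that at most $n+1$ starting times are ever examined.

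## 3 Problem definition

An instance consists of a set $V$ of $n$ items with positive costs $c(v)$, and of non-decreasing submodular functions $f_1,\dots,f_m:2^V\to\mathbb R_+$ with budgets $b_1,\dots,b_m\ge0$. As in Zhang et al. (2022), we normalize $f_i(\emptyset)=0$. The marginal value $f_i(v\mid S)=f_i(S\cup\{v\})-f_i(S)$ is non-negative, vanishes for $v\in S$, and does not increase when $S$ grows.

A *ranking* $\pi$ is a sequence of distinct items, and $c(\pi)$ is their total cost. We write $\pi_j$ for the prefix of length $j$, and $\pi[b]$ for the longest prefix of cost at most $b$.

**Problem 1 (Max-submodular ranking (MSR)).** Find a ranking $\pi$ that maximizes
$$\operatorname{val}(\pi)=\sum_{i=1}^m f_i(\pi[b_i]).$$

Let $\pi\oplus v$ be the result of appending a new item $v$ to $\pi$. Then
$$\operatorname{val}(\pi\oplus v)-\operatorname{val}(\pi)=\sum_{i:\;b_i\ge c(\pi)+c(v)} f_i(v\mid\pi). \tag{1}$$
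In particular, completing a ranking to a permutation of $V$ never lowers its value.

Fix an optimal permutation $\pi^*$, with value $\mathrm{OPT}$. Let $s_v$ be the total cost of the items that precede $v$ in $\pi^*$, and let $e_v=s_v+c(v)$. The slots $(s_v,e_v]$ partition $(0,c(V)]$. Hence every function $\Phi:[0,c(V)]\to[0,M]$ satisfies
$$\sum_{v\in V}\bigl(\Phi(e_v)-\Phi(s_v)\bigr)=\Phi(c(V))-\Phi(0)\le M. \tag{2}$$

Both proofs start from the usual submodular upper bound on the optimum.

**Observation 1.** *For any sets $X_1,\dots,X_m\subseteq V$,*
$$\mathrm{OPT}\le\sum_i f_i(X_i)+\sum_{v\in V}\ \sum_{i:\;b_i\ge e_v} f_i(v\mid X_i).$$

*Proof.* The prefix $\pi^*[b_i]$ consists of the items with $e_v\le b_i$. Thus
$$f_i(\pi^*[b_i])\le f_i(X_i\cup\pi^*[b_i])\le f_i(X_i)+\sum_{v:\;e_v\le b_i}f_i(v\mid X_i),$$
and we sum over $i$. ∎

## 4 Knapsack constraints

### 4.1 Greedy and dynamic programming

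We first recall the two algorithms of Zhang et al. (2022). Ties are broken arbitrarily throughout.

> **Algorithm 1 (Cost-efficient greedy).** Start with the empty ranking $\pi$. While items remain, append an item $v\notin\pi$ that maximizes $\bigl(\operatorname{val}(\pi\oplus v)-\operatorname{val}(\pi)\bigr)/c(v)$.

Call $v$ *large* for $f_i$ if $c(v)\le b_i<2c(v)$. No two items that are large for $f_i$ fit together in the budget $b_i$. Let $P$ be the maximum of $f_i(v)$ over the pairs in which $v$ is large for $f_i$, or $0$ if there is no such pair. (The condition $c(v)\le b_i$ is implicit in the original definition of $P$, and is used in the proof of Theorem 7 there.)

Fix $\varepsilon\in(0,1)$ and let $K=\varepsilon P/m$. The rounded score of item $v$, when placed after a prefix of cost $s$, is
$$z(v,s)=\sum_{i:\;s+c(v)\le b_i<2c(v)}\lfloor f_i(v)/K\rfloor .$$
If $P=0$ we set $z=0$. Note that $z(v,s)$ is non-increasing in $s$.

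> **Algorithm 2 (Dynamic program with rounding).** Start with $T(0)=0$ and $T(a)=\infty$ for integers $a>0$. For each item $v$, in non-decreasing order of cost, update all entries simultaneously by
> $$T(a)\leftarrow\min\Bigl\{T(a),\ \min_{a':\;a'+z(v,T(a'))\ge a}\bigl(T(a')+c(v)\bigr)\Bigr\}.$$
> Each finite entry stores a ranking. That of $T(0)$ is empty, and an entry updated from $a'$ receives the ranking of $a'$ followed by $v$. Return the ranking of $a^*=\max\{a:T(a)<\infty\}$.

Let $\mathrm{ALG}_1$ and $\mathrm{ALG}_2$ be the values of the two outputs. By construction, the ranking stored at $a$ costs $T(a)$, and the scores of its items add up to at least $a$. Each $f_i$ contributes at most one term to these scores, and this term comes from an item that $f_i$ reads. Therefore
$$Ka^*\le \mathrm{ALG}_2. \tag{3}$$

**Step 1: the greedy curve.** Let $\pi$ be the greedy ranking and let $X_i=\pi[b_i]$. Let $g:[0,c(V)]\to[0,\mathrm{ALG}_1]$ be the piecewise-linear function through the points $(c(\pi_j),\operatorname{val}(\pi_j))$ for $j=0,\dots,n$. Its slopes are the ratios that Algorithm 1 maximizes.

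**Observation 2.** *For every item $v$,*
$$\sum_{i:\;b_i\ge\max\{e_v,\,2c(v)\}} f_i(v\mid X_i)\le 2g(e_v/2)-2g(s_v/2).$$

*Proof.* Let $w$ be the left-hand side. As $g$ is non-decreasing, we may assume $w>0$. Take any greedy prefix with $c(\pi_j)<e_v/2$. Every $i$ in the sum satisfies $c(\pi_j)+c(v)\le b_i/2+b_i/2=b_i$, and in particular $\pi_j\subseteq X_i$. Since $w>0$, it follows that $v\notin\pi_j$. By Equation (1) and submodularity, appending $v$ to $\pi_j$ would gain at least $w$.

Thus the slope of $g$ is at least $w/c(v)$ throughout $[0,e_v/2]$. The subinterval $[s_v/2,e_v/2]$ has length $c(v)/2$, so $g$ increases over it by at least $w/2$. ∎

**Step 2: the table curve.** From the final table of Algorithm 2, define $h(t)=\max\{a:T(a)\le t\}$ for $t\ge0$. This function is non-decreasing and takes values in $[0,a^*]$.

**Observation 3.** *For every item $v$ and every $s\ge0$,*
$$z(v,s)\le h(s+c(v))-h(s).$$

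*Proof.* If $s\ge c(v)$, the sum defining $z(v,s)$ is empty. So let $s<c(v)$ and $a=h(s)$. From the round of $v$ onward, every value written to the table is at least $c(v)>s$. Hence $T(a)\le s$ held already before that round. At that point $z(v,T(a))\ge z(v,s)$, so the round of $v$ makes $T(a+z(v,s))\le s+c(v)$. Entries never increase, so this also holds in the final table. ∎

Adding the two steps over all slots gives the main theorem.

**Theorem 1 (Zhang et al., 2022, Theorem 8).** *We have $\mathrm{OPT}\le3\,\mathrm{ALG}_1+\mathrm{ALG}_2/(1-\varepsilon)$. Consequently, the better of the outputs of Algorithms 1 and 2 is a $(3+1/(1-\varepsilon))$-approximation for MSR with non-uniform costs.*

*Proof.* Apply Observation 1 with $X_i=\pi[b_i]$, so that $\sum_if_i(X_i)=\mathrm{ALG}_1$. Observation 2 covers the terms with $b_i\ge2c(v)$. The remaining terms have $e_v\le b_i<2c(v)$, and there is at most one for each function. Each is at most $f_i(v)$, and rounding it down loses at most $K$. Hence
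$$
\begin{aligned}
\mathrm{OPT}&\le \mathrm{ALG}_1+2\sum_v\bigl(g(e_v/2)-g(s_v/2)\bigr)+K\sum_v z(v,s_v)+mK\\
&\le \mathrm{ALG}_1+2\sum_v\bigl(g(e_v/2)-g(s_v/2)\bigr)+K\sum_v\bigl(h(e_v)-h(s_v)\bigr)+\varepsilon P &&\triangleright\text{ Observation 3}\\
&\le 3\,\mathrm{ALG}_1+\mathrm{ALG}_2+\varepsilon P. &&\triangleright\text{ Equations (2), (3)}
\end{aligned}
$$
If $P=0$ we are done. Otherwise, Observation 3 for $s=0$ and the item attaining $P$ gives $a^*\ge\lfloor P/K\rfloor$. By Equation (3), $\mathrm{ALG}_2\ge P-K\ge(1-\varepsilon)P$. Thus $\mathrm{ALG}_2+\varepsilon P\le\mathrm{ALG}_2/(1-\varepsilon)$. ∎

### 4.2 Backtracking greedy

Algorithm 1 needs a partner because it cannot undo a choice that blocks a valuable item. We now let the greedy algorithm return to an earlier ranking, provided that it gains more than twice the score it gives up.

The algorithm builds rankings $\sigma^0,\sigma^1,\dots$, where $\sigma^k$ has cost $t_k$ and score $a_k$. The set $S_k$ contains all items used in $\sigma^0,\dots,\sigma^k$, including abandoned ones. In iteration $k$, a pair $(j,v)$ with $0\le j\le k$ and $v\in V$ has *gain*
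$$\gamma_k(j,v)=\sum_{i:\;b_i\ge t_j+c(v)}f_i(v\mid S_k).$$
The pair is *admissible* if $\gamma_k(j,v)>2(a_k-a_j)$.

> **Algorithm 3 (Backtracking greedy).** Start with $\sigma^0$ and $S_0$ empty and $t_0=a_0=0$. For $k=0,1,\dots$:
>
> 1. If no pair is admissible, return $\sigma^k$.
> 2. Choose an admissible pair $(j,v)$ with the smallest $t_j+c(v)$.
> 3. Set $\sigma^{k+1}=\sigma^j\oplus v$, $\ t_{k+1}=t_j+c(v)$, $\ a_{k+1}=a_j+\gamma_k(j,v)$, and $S_{k+1}=S_k\cup\{v\}$.

**Theorem 2.** *Algorithm 3 is a 4-approximation for MSR with non-uniform costs. It can be implemented with $O(n^2m)$ function evaluations and arithmetic operations.*

Before the proof, we check that the algorithm only moves forward. Write $\gamma_k$ for the gain of the pair $(j,v)$ chosen in iteration $k$. Admissibility gives
$$a_{k+1}-a_k=\gamma_k-(a_k-a_j)>\gamma_k/2. \tag{4}$$

**Observation 4.** *No item is chosen twice, an inadmissible pair stays inadmissible, and the sequences $(a_k)$ and $(t_k)$ are non-decreasing.*

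*Proof.* By induction $a_k\ge a_j$, so $\gamma_k>0$. Hence $v\notin S_k$, and $a_{k+1}>a_k$ by Equation (4). As $k$ grows, the gain of a fixed pair cannot increase and its threshold cannot decrease, which gives the second claim. So the pair chosen in iteration $k+1$ either extends $\sigma^{k+1}$ or was already admissible in iteration $k$. In both cases $t_{k+2}\ge t_{k+1}$. ∎

*Proof (of Theorem 2).* Let $\sigma^r$ be the output. We have $\sigma^j\subseteq S_k$ for $j\le k$. By Equation (1) and submodularity, iteration $k$ therefore yields $\operatorname{val}(\sigma^{k+1})\ge\operatorname{val}(\sigma^j)+\gamma_k$. By induction $\operatorname{val}(\sigma^k)\ge a_k$ for all $k$, so it suffices to show that $\mathrm{OPT}\le4a_r$.

Let $\kappa(t)=\max\{k:t_k\le t\}$ and $X_i=S_{\kappa(b_i)}$. We bound each of the two sums in Observation 1 by $2a_r$. For the first sum, Equation (4) gives
$$\sum_i f_i(X_i)=\sum_{k<r}\ \sum_{i:\;b_i\ge t_{k+1}}\bigl(f_i(S_{k+1})-f_i(S_k)\bigr)=\sum_{k<r}\gamma_k\le2a_r .$$

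For the second sum, fix an item $v$ and let $j=\kappa(s_v)$ and $k=\kappa(e_v)$. Then $j\le k$ and $t_j+c(v)\le e_v$. The pair $(j,v)$ is inadmissible in iteration $k$, since otherwise the algorithm would continue with $t_{k+1}\le e_v$, contrary to the definition of $k$. Moreover, $S_k\subseteq X_i$ whenever $b_i\ge e_v$. Hence
$$\sum_{i:\;b_i\ge e_v}f_i(v\mid X_i)\le\gamma_k(j,v)\le2a_{\kappa(e_v)}-2a_{\kappa(s_v)} .$$
By Equation (2), these bounds add up to at most $2a_r$. This proves the approximation guarantee.

For the running time, keep for each item $v$ the smallest $j$ for which $(j,v)$ has not yet failed the admissibility test. In each iteration, advance this index until the test succeeds or the index exceeds $k$. By Observation 4, this finds the cheapest admissible pair for $v$, if there is one, and $r\le n$. Each of the at most $n(n+1)$ pairs fails at most once, and each iteration has at most $n$ successful tests. A test takes $O(m)$ operations. ∎

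**Example 1.** Take items $v_1,v_2,v_3$ with costs $1,2,3$, and two modular functions with budgets $b_1=2$ and $b_2=5$. Let $f_1(v_1)=1$, $f_1(v_2)=3$ and $f_2(v_3)=2$, and let all other singleton values be zero.

Algorithm 3 first builds $\sigma^1=(v_1)$ with $a_1=1$, which leaves $f_1$ no room for $v_2$. The pair $(0,v_2)$ has gain $3>2(a_1-a_0)$, so the algorithm backtracks and builds $\sigma^2=(v_2)$ with $a_2=3$. Now only $(2,v_3)$ is admissible. The output is $(v_2,v_3)$, whose value $5$ is optimal.

## 5 Conclusions

We have derived the main theorem of Zhang et al. (2022) by telescoping two curves along the optimal ranking, one read from the greedy run and one from the table of the dynamic program. The same summation shows that a greedy algorithm with backtracking achieves the factor 4 on its own, in the worst-case running time of the plain greedy algorithm.

We leave open how closely the lower bound $e/(e-1)$ can be approached under knapsack budgets. It would also be useful to compare Algorithm 3 with the cost-efficient greedy algorithm on real data.
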